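# Transitivity and Specificity over Taxonomic Domains: a Short Impossibility Proof and a Corrected Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciaccia, Martinenghi and Torlone rewrite preference formulas over taxonomies with two operators, transitive closure ($\mathsf T$) and specificity-based refinement ($\mathsf S$), each followed by the removal of subsumed statements. Their main result has two parts: no sequence of these operators is both transitive and minimal, and the sequences that are minimal among the transitive ones are exactly $\mathsf{TST}$ and $\mathsf{STST}$.

We prove the first part in full from a single formula on four values, without classifying the sequences. The second part cannot be proved as stated, because it is false. Both sequences fail on a four-value example and, when inputs range over all taxonomies, no finite sequence is minimal among the transitive ones. We give a short proof of a corrected classification, in which the two alternatives are the limits of $\mathsf T,\mathsf{TST},\mathsf{TSTST},\dots$ and of $\mathsf{ST},\mathsf{STST},\mathsf{STSTST},\dots$ On each input, both limits are reached in finitely many steps.

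## 1 Introduction

The preferences that a user states often imply further preferences, and they may also contradict one another. Ciaccia, Martinenghi and Torlone [2, 4] treat these two issues with two operators. The operator $\mathsf T$ adds what follows by transitivity, and the operator $\mathsf S$ lets a specific statement override a more general opposite one. Each can spoil the work of the other, so one has to decide how to alternate them and when to stop. The following example shows that the stopping point matters.

**Example 1.** The domain consists of four wines: two whites, Arneis ($a$) and Cortese ($c$), and two reds, Barolo ($b$) and Dolcetto ($d$). A customer makes four statements:

- Arneis and Dolcetto are preferable to Barolo and Cortese;
- Cortese is preferable to Arneis;
- Barolo is preferable to Dolcetto;
- Barolo is preferable to both whites.

After the sequence $\mathsf{STST}$, the customer is indifferent among all four wines. After $\mathsf{STSTST}$, each white is strictly better than each red. The computation is given in Example 2. ∎

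The main result of [4], whose numbering we use throughout, consists of an *impossibility theorem* (Theorem 3) and a *classification* (Theorem 5). The former says that no sequence is both transitive and minimal. The latter says that $\mathsf{TST}$ and $\mathsf{STST}$ are the only *minimal-transitive* sequences, that is, the minimal ones among those that are transitive. Both are derived from the equivalence $\mathsf{TS}\equiv\mathsf{TSTS}$ (Lemma 4), which is used to reduce all sequences to eight (Theorem 2). These eight are then compared through several separate examples.

**Problem.** *To decide both parts of the main result directly, without the reduction to eight sequences.*

For the impossibility theorem we obtain a short proof at full strength. For the classification we do not, since Example 1 contradicts it, and we prove a corrected statement instead. Our contributions are:

- a proof of the impossibility theorem from one formula, on which the operators move back and forth between two states (Theorem 2);
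- counterexamples to Lemma 4 and Theorems 2 and 5 of [4], which also show that no finite sequence is minimal-transitive when inputs range over all taxonomies (Example 2, Theorem 1 and Corollary 1);
- a proof, again from one formula, of a stronger form of the incomparability result of [4] (Theorem 3);
- a proof that exactly two minimal alternatives exist once the alternation is allowed to run to a fixed point (Theorem 4).

Sections 2 and 3 recall the model and the operators, and Section 4 states the results. Earlier work is discussed in Section 5, and Section 6 concludes. The proofs, which use no result of [4], are in the appendix.

## 2 Preliminaries

The model is that of [4], whose preference language builds on [1].

### 2.1 Data Model

A *taxonomy* is a partially ordered set of values. There are finitely many attributes, each with a taxonomy, and a *t-tuple* assigns values to attributes. We write $\mathcal T$ for the set of all t-tuples.

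All our examples use one attribute with a finite *flat* taxonomy, in which distinct values are incomparable. In that case we identify a t-tuple with its value.

### 2.2 Preference Model

A *clause* is a conjunction of predicates $z[A]\le v$ or $z[A]\not\le v$, where $z$ is one of two t-tuple variables $x,y$, $A$ is an attribute and $v$ is a value. A *statement* is a disjunction of clauses. We identify it with the set of pairs $(x,y)\in\mathcal T\times\mathcal T$ that satisfy it.

**Definition 1 (Formula and preference relation).** A *formula* $F$ is a finite set of nonempty statements. Its *preference relation* $\succeq$ is their union. We write $x\succ y$ if $x\succeq y$ and $y\not\succeq x$. A *path* of $F$ is a directed path in $\succeq$.

Over a finite flat taxonomy, every nonempty relation is a statement: take one clause for each pair. Every nonempty rectangle $L\times R$ is a single clause: exclude the unwanted values with negative predicates. We write sets of values as words, so that $ad\times bc$ means $\{a,d\}\times\{b,c\}$.

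## 3 Operations on Preferences

We describe Algorithms 1 and 2 of [4] by their effect on sets of pairs. Both are followed by a simplification that deletes empty statements and statements properly contained in another one [4, Sections 3.1 and 3.2]. We denote this step by $\max$.

Sequences act from left to right. For $\mathsf X\in\{\mathsf T,\mathsf S\}^*$, the result of applying $\mathsf X$ to $F$ is $F^{\mathsf X}$, with relations $\succeq_{\mathsf X}$ and $\succ_{\mathsf X}$.

### 3.1 Transitive Closure

The *product* of two statements is
$$PQ=\{(x,z): (x,y)\in P\text{ and }(y,z)\in Q\text{ for some }y\}.$$
In particular,
$$(L\times R)(L'\times R')=\begin{cases}L\times R'&\text{if }R\cap L'\ne\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}\tag{1}$$
Algorithm 1 of [4] applies (1) to all pairs of clauses of $P$ and $Q$ and collects the results in one new statement, which is $PQ$.

**Definition 2 (Operator $\mathsf T$).** $F^{\mathsf T}=\max\{P_1\cdots P_k: k\ge1,\ P_1,\dots,P_k\in F\}$.

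Thus $\succeq_{\mathsf T}$ is the transitive closure of $\succeq$.

### 3.2 Specificity-based Refinement

Let $Q^{-1}$ be the converse of $Q$. A nonempty statement $Q$ *overrides* $P$ (in [4], is *more specific* than $P$) if $Q^{-1}\subsetneq P$.

**Definition 3 (Operator $\mathsf S$).** A *round* simultaneously replaces each statement $P$ of the current formula by
$$P\setminus\bigcup\{Q^{-1}: Q\text{ is a current statement that overrides }P\}$$
and drops the empty results. To obtain $F^{\mathsf S}$, start from $F$, perform rounds until no statement overrides another, and apply $\max$.

Both operators are well defined even if $\mathcal T$ is infinite. The predicates of $F$ divide $\mathcal T$ into finitely many classes, and each statement of $F$ is a union of rectangles $C\times C'$ of classes. Product, converse, union and difference preserve this form. Hence only finitely many statements and formulas can arise from a given input.

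## 4 Minimal-Transitive Sequences

### 4.1 Basic properties

**Definition 4 (Containment, transitivity and minimality [4]).** We write $\mathsf X\sqsubseteq\mathsf Y$ if ${\succeq_{\mathsf X}}\subseteq{\succeq_{\mathsf Y}}$ for every input formula over any taxonomies. We write $\mathsf X\equiv\mathsf Y$ if containment holds both ways, and otherwise call the containment *strict*.

A sequence $\mathsf X$ is *transitive* if $\succ_{\mathsf X}$ is transitive for every input. A member of a set of sequences is *minimal* in that set if it strictly contains no other member. A sequence is *minimal-transitive* if it is minimal in the set of transitive sequences.

Since $\mathsf S$ depends on how pairs are grouped into statements, we also compare formulas. Write $G\trianglelefteq F$ if each statement of $G$ is contained in a statement of $F$. This implies inclusion of the preference relations.

**Lemma 1.** *For all formulas $F$ and $G$:*

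1. *$F^{\mathsf{TT}}=F^{\mathsf T}$, $F^{\mathsf{SS}}=F^{\mathsf S}$ and $F^{\mathsf S}\trianglelefteq F$.*
2. *If $G\trianglelefteq F^{\mathsf T}$, then $G^{\mathsf T}\trianglelefteq F^{\mathsf T}$. If, in addition, every statement of $F^{\mathsf T}$ is a product of statements of $G$, then $G^{\mathsf T}=F^{\mathsf T}$.*

*In particular, $F^{\mathsf{TST}}\trianglelefteq F^{\mathsf T}$.*

**Lemma 2.** *If $x\succeq y$ and the input has no path from $y$ to $x$, then $x\succ_{\mathsf X}y$ for every sequence $\mathsf X$.*

### 4.2 The space of possible sequences

For $m\ge0$, put
$$\mathsf U_m=(\mathsf{TS})^m\mathsf T,\qquad \mathsf V_m=\mathsf S(\mathsf{TS})^m\mathsf T.$$
Thus $\mathsf U_1=\mathsf{TST}$ and $\mathsf V_1=\mathsf{STST}$. By Lemma 1, every sequence ending in $\mathsf T$ is equivalent to some $\mathsf U_m$ or $\mathsf V_m$, and
$$\cdots\sqsubseteq\mathsf U_2\sqsubseteq\mathsf U_1\sqsubseteq\mathsf U_0,\qquad \cdots\sqsubseteq\mathsf V_2\sqsubseteq\mathsf V_1\sqsubseteq\mathsf V_0.\tag{2}$$
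According to [4], both chains are constant from $m=1$ on. We now check that neither is.

**Example 2.** The formula of Example 1 has four single-clause statements:
$$F=\{ad\times bc,\ \ c\times a,\ \ b\times d,\ \ b\times ac\}.$$
Put
$$P=\{(a,b),(d,c)\},\qquad H=\{x\times R: x\in\{a,b,c,d\},\ R\in\{b,\,d,\,ac\}\}.$$
The twelve statements of $H$ partition the sixteen pairs, and $H^{\mathsf T}=H$ by (1).

*First $\mathsf S$.* The statements $c\times a$ and $b\times d$ override $ad\times bc$ and reduce it to $P$. Nothing else happens, because $(c,b)$ and $(c,d)$ occur nowhere. So
$$F^{\mathsf S}=\{P,\ c\times a,\ b\times d,\ b\times ac\}.$$

*First $\mathsf T$.* Every member of $H$ is a product of these statements. Indeed, $b\times b=(b\times ac)P$, and for $R\in\{b,d,ac\}$,
$$a\times R=P(b\times R),\qquad c\times R=(c\times a)(a\times R),\qquad d\times R=P(c\times R).$$
Conversely, $PP$ is empty, a nonempty $P(x\times R)$ is $a\times R$ or $d\times R$, and a nonempty $(x\times R)P$ is $x\times b$ or $x\times c$. By induction, every product lies in a member of $H\cup\{P\}$. Since $P$ subsumes $a\times b$,
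$$F^{\mathsf{ST}}=(H\setminus\{a\times b\})\cup\{P\}.$$

*Second $\mathsf S$.* All statements now have at most two pairs, so only a one-pair statement can override, and only a two-pair statement can be overridden. The first round makes these changes:

| Statement | Overridden by | Becomes |
|---|---|---|
| $P$ | $c\times d$ | $a\times b$ |
| $b\times ac$ | $c\times b$ | $b\times a$ |
| $d\times ac$ | $a\times d$ and $c\times d$ | $\emptyset$ |

The other two-pair statements are $a\times ac$ and $c\times ac$. They are never overridden, since no one-pair statement lies in $ac\times ac$. Hence
$$F^{\mathsf{STS}}=(H\setminus\{b\times ac,\ d\times ac\})\cup\{b\times a\}.$$

*Second $\mathsf T$.* We have $b\times ac=(b\times a)(a\times ac)$ and $d\times ac=(d\times b)(b\times ac)$. By Lemma 1, $F^{\mathsf{STST}}=H$, in which all sixteen pairs hold.

*Third $\mathsf S$.* This time $a\times b$ is present from the start. It empties $b\times ac$ together with $c\times b$, and $d\times ac$ is emptied as before:
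$$F^{\mathsf{STSTS}}=H\setminus\{b\times ac,\ d\times ac\}.$$
All pairs of $ac\times bd$ hold, and no pair leads from $bd$ to $ac$. By Lemma 2, each white is strictly preferred to each red from now on.

Thus $(b,a)$ holds after $\mathsf{STST}$ but not after $\mathsf{STSTST}$. With $F^{\mathsf S}$ as the input, it holds after $\mathsf{TS}$ and $\mathsf{TST}$, but not after $\mathsf{TSTS}$ or $\mathsf{TSTST}$. Sequences ending in $\mathsf T$ are transitive, so by (2) neither $\mathsf{TST}$ nor $\mathsf{STST}$ is minimal-transitive. ∎

In this example, subsumption hides the statement $a\times b$ and so delays its effect. On larger taxonomies the delay can be made arbitrarily long.

**Theorem 1.** *For every $n\ge1$, the containments $\mathsf U_n\sqsubseteq\mathsf U_{n-1}$ and $\mathsf V_n\sqsubseteq\mathsf V_{n-1}$ are strict. One input, with multi-clause statements over a flat taxonomy of $2n+4$ values, witnesses both.*

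In particular, there are infinitely many inequivalent sequences.

### 4.3 Minimality and transitivity

**Impossibility.** Although the reduction to eight sequences fails, the impossibility theorem [4, Theorem 3] is true. It is enough to find one input on which the result of a sequence depends only on its last operator, and on which $\mathsf S$ destroys transitivity.

**Theorem 2.** *A sequence is transitive if and only if it ends in $\mathsf T$. No transitive sequence is minimal in $\{\mathsf T,\mathsf S\}^*$.*

Every transitive sequence is therefore equivalent to a member of one of the chains (2), and by Theorem 1 it strictly contains the next member.

**Corollary 1.** *With inputs ranging over all taxonomies, no finite sequence is minimal-transitive.*

**Incomparability.** The choice of the first operator can reverse a strict preference permanently. The next result includes [4, Theorem 4], which compares $\mathsf{TS}$ and $\mathsf{TST}$ with $\mathsf{ST}$, $\mathsf{STS}$ and $\mathsf{STST}$.

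**Theorem 3.** *There is an input on four values $a,b,c,d$ for which $b\succ_{\mathsf X}a$ whenever $\mathsf X$ begins with $\mathsf{TS}$, and $a\succ_{\mathsf Y}b$ whenever $\mathsf Y$ begins with $\mathsf S$. Hence $\mathsf X\not\sqsubseteq\mathsf Y$ and $\mathsf Y\not\sqsubseteq\mathsf X$ for all such sequences.*

**The two minimal alternatives.** Let $\mathsf U_\infty$ be the procedure that applies $\mathsf T$ and then repeats $\mathsf{ST}$ until a repetition leaves the set of statements unchanged. Let $\mathsf V_\infty$ apply $\mathsf S$ and then $\mathsf U_\infty$. Definition 4 applies verbatim to these procedures, and we obtain the following replacement for [4, Theorem 5].

**Theorem 4.** *The procedures $\mathsf U_\infty$ and $\mathsf V_\infty$ terminate on every input, and they are transitive and incomparable. In the set consisting of these two procedures and all finite transitive sequences, they are exactly the minimal elements.*

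## 5 Related Works and Discussion

The operators and the questions studied here were introduced in [2], summarized in [3], and supplied with proofs in [4]. We know of no other proof and of no earlier correction. The transitive closure of preference formulas goes back to Chomicki [1], and the specificity principle comes from non-monotonic inheritance [5].

Several of our ingredients come from [4]. Lemma 1 is a version for formulas of their Theorem 1 and Lemma 3, and the chains (2) are theirs. The formula in our proof of Theorem 2 is the transitive closure of the one they use for $\mathsf{TS}$ in their Lemma 6, restricted to the values may7, jun24, apr15 and apr10. Their Example 11 shows, on another formula, that $\mathsf T$ can undo $\mathsf S$. What we add is that the formula of Lemma 6 is itself restored statement by statement, so that it handles all sequences at once. This makes the reduction and the other examples unnecessary.

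The gap in [4] lies in the proof of Lemma 4. That proof examines the pairs deleted by the first $\mathsf S$ of $\mathsf{TSTS}$ and argues that they are absent after the second. It does not show that a pair that survives the first also survives the second. On the input $F^{\mathsf S}$ of Example 2, the pair $(b,a)$ does not.

Our counterexamples rely on the deletion of subsumed statements, which [4] prescribes and also uses in the proof of Lemma 4. We make no claim about variants of the operators that omit it. Corollary 1 also needs domains of unbounded size: over a fixed finite domain there are finitely many formulas, so both chains eventually become constant.

Finally, the proof of Theorem 1 lets two idempotent operators drive a counter. Shallit and Willard [6, Example 3] use this device to show that two closure operators can generate an infinite monoid.

## 6 Conclusions

The incompatibility of transitivity and minimality follows from one formula on four values. The conclusion that there are exactly two minimal transitive alternatives also holds, provided that the alternation is continued to a fixed point. No fixed number of steps suffices for all inputs over all taxonomies. We leave open for which natural classes of formulas $\mathsf{TST}$ or $\mathsf{STST}$ already gives the limiting relation.

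## A Proofs

### Proof of Lemma 1

The operator $\mathsf S$ only shrinks or deletes statements, and its output has no overriding or subsumption. This gives both claims about $\mathsf S$.

Let $G\trianglelefteq F^{\mathsf T}$. A product of statements of $G$ lies in a product of statements of $F^{\mathsf T}$. The latter is a product of statements of $F$, so it lies in a member of $F^{\mathsf T}$. Hence $G^{\mathsf T}\trianglelefteq F^{\mathsf T}$. If the members of $F^{\mathsf T}$ are themselves products of statements of $G$, they are exactly the maximal ones. This proves item 2.

Taking $G=F^{\mathsf T}$ gives $F^{\mathsf{TT}}=F^{\mathsf T}$, and taking $G=F^{\mathsf{TS}}$ gives the last claim. ∎

### Proof of Lemma 2

Neither operator creates a path between t-tuples that had none, so $(y,x)$ never appears. The pair $(x,y)$ can leave the preference relation only during a round of $\mathsf S$, and only if some statement contains $(y,x)$. Thus it is never removed. ∎

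### Proof of Theorem 1

Take the values $p,q$ and $u_i,v_i$ for $0\le i\le n$. Put $e_i=(u_i,v_i)$, $\bar e_i=(v_i,u_i)$ and $K=pq\times pq$. Define
$$A=\{(p,p),(q,q),e_0,\dots,e_n\}$$
and, for $1\le i\le n$,
$$B_i=K\cup\{\bar e_i,e_{i-1},e_0\},\qquad N_i=K\cup\{e_i\}.$$
Let $J$ consist of the statements $K\cup\{(x,x)\}$ with $x\in\{u_1,v_1,\dots,u_n,v_n\}$. For $0\le k\le n$, put
$$F_k=J\cup\{A\}\cup\{B_i:1\le i\le k\}\cup\{N_i:k<i\le n\}.$$
We claim that, for $1\le k\le n$,
$$F_k^{\mathsf T}=F_k\cup\{N_k\},\qquad F_k^{\mathsf S}=F_k,\qquad F_k^{\mathsf{TS}}=F_{k-1}.\tag{3}$$

*Subsumption.* No member of $F_k\cup\{N_k\}$ lies in another. Indeed, only $A$ contains both $e_0$ and $e_n$. Every other member contains $K$, so it does not lie in $A$. It also has a pair shared with no member except possibly $A$, namely $(x,x)$, $\bar e_i$, or $e_i$ with $i\ge k$.

*Products.* Products are computed separately on $\{p,q\}$ and on each *block* $\{u_i,v_i\}$. Every statement has at most one pair in each block, and hence so does every product.

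A product of two statements of $F_k$ is nonempty in at most one block. This is clear if a factor is some $N_i$ or belongs to $J$. Otherwise, the product is nonempty in block $i$ only if one factor is $B_i$ and the other contains $e_i$. Two different blocks $i,j$ would require $e_i\in B_j$ and $e_j\in B_i$, hence $i<j$ and $j<i$. Block $0$ never contributes, since its only pair is $e_0$.

Further factors cannot make an empty block nonempty. So a product of two or more statements lies in $K\cup\{e\}$, where $e$ is a single pair in a block $i\ge1$ whose ends are joined by a path of $F_k$. There are three cases:

- If $e=(x,x)$, then $K\cup\{e\}$ belongs to $J$.
- If $e=\bar e_i$, then $i\le k$ and $K\cup\{e\}\subseteq B_i$.
- If $e=e_i$, then $K\cup\{e\}$ lies in $B_{i+1}$ when $i<k$, and equals $N_i$ when $i\ge k$.

Since $AB_kA=N_k$, the first equality of (3) follows.

*Overriding.* Consider $F_k\cup\{N_k\}$. A statement containing $e_0$, or $e_i$ with $i>k$, overrides nothing, because the converse pair occurs nowhere. A member of $J$ overrides nothing, because it is symmetric and not subsumed. This leaves $N_k$, which overrides $B_k$ only. In particular, $F_k^{\mathsf S}=F_k$.

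On $F_k\cup\{N_k\}$, the first round reduces $B_k$ to $\{e_{k-1},e_0\}$. This remainder contains $e_0$, and $\bar e_k$ has disappeared, so no overriding is left. The remainder is then deleted, as it lies in $A$. The result is $F_{k-1}$, which proves (3).

By (3), on input $F_n$ both $\mathsf U_{n-1}$ and $\mathsf V_{n-1}$ yield $F_1^{\mathsf T}$, in which $\bar e_1$ holds. Both $\mathsf U_n$ and $\mathsf V_n$ yield $F_0^{\mathsf T}$. There $\bar e_1$ does not hold, since $F_0$ has no path from $v_1$ to $u_1$. ∎

### Proof of Theorem 2

Consider the two formulas
$$F=\left\{\begin{array}{ll}a\times b,&a\times ac,\\ b\times b,&b\times ac,\\ cd\times b,&cd\times ac\end{array}\right\},\qquad G=\left\{\begin{array}{ll}a\times b,&a\times ac,\\ b\times b,&b\times c,\\ d\times b,&cd\times ac\end{array}\right\}.$$
The statements of $F$ are disjoint, and by (1) every nonempty product of them is again one of them. So $F^{\mathsf T}=F$.

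Now apply $\mathsf S$ to $F$. No left side contains $ac$ and no right side contains $d$. Hence a statement with $ac$ on the right or $d$ on the left overrides nothing, and neither does $b\times b$. In the first round, $a\times b$ reduces $b\times ac$ to $b\times c$. In the second, $b\times c$ reduces $cd\times b$ to $d\times b$. No overriding remains, so $F^{\mathsf S}=G=G^{\mathsf S}$.

Both lost statements are products of statements of $G$:
$$b\times ac=(b\times c)(cd\times ac),\qquad cd\times b=(cd\times ac)(a\times b).$$
So $G^{\mathsf T}=F$ by Lemma 1. Consequently, $F^{\mathsf X}=G$ if $\mathsf X$ ends in $\mathsf S$, and $F^{\mathsf X}=F$ otherwise.

In $G$ we have $a\succ b\succ c$, but $a\not\succ c$ because $c\succeq a$. Thus no sequence ending in $\mathsf S$ is transitive, and neither is the empty sequence (take $G$ as the input).

A sequence $\mathsf X$ ending in $\mathsf T$ is transitive, since the strict part of a transitive relation is transitive. It is not minimal: $\mathsf{XS}\sqsubseteq\mathsf X$, and on input $F$ the pair $(b,a)$ holds after $\mathsf X$ but not after $\mathsf{XS}$. ∎

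### Proof of Theorem 3

Take
$$F=\{a\times b,\ \ c\times b,\ \ b\times ac,\ \ acd\times a\}.$$
No pair ends in $d$, so a statement with $d$ on the left never overrides.

If $\mathsf S$ comes first, the first two statements override the third and empty it, and nothing else changes. In $F^{\mathsf S}$ the pair $(a,b)$ holds and no pair starts at $b$. Lemma 2, applied to $F^{\mathsf S}$, gives $a\succ_{\mathsf Y}b$.

If $\mathsf T$ comes first, we obtain
$$F^{\mathsf T}=\{acd\times b,\ \ acd\times ac,\ \ b\times b,\ \ b\times ac\}.$$
Indeed, by (1) every product lies in one of these four rectangles. The last belongs to $F$, and the first three are
$$(acd\times a)(a\times b),\qquad (acd\times a)(a\times b)(b\times ac),\qquad (b\times ac)(a\times b).$$
Now $b\times ac$ overrides $acd\times b$ and reduces it to $d\times b$, and nothing else changes. In $F^{\mathsf{TS}}$ the pair $(b,a)$ holds, and every pair that starts in $ac$ ends in $ac$. Lemma 2, applied to $F^{\mathsf{TS}}$, gives $b\succ_{\mathsf X}a$. ∎

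### Proof of Theorem 4

The relation $\trianglelefteq$ is a partial order on formulas without subsumed statements. For antisymmetry, let $F\trianglelefteq G\trianglelefteq F$. Each $P\in F$ satisfies $P\subseteq Q\subseteq P'$ for some $Q\in G$ and $P'\in F$, which forces $P=Q$. So $F\subseteq G$, and likewise $G\subseteq F$.

For any input $F$, Lemma 1 shows that the formulas $F^{\mathsf U_m}$ descend in this order. Only finitely many formulas can arise from $F$, so two consecutive terms coincide, and then so do all later ones. Applying this also to $F^{\mathsf S}$, we see that both procedures terminate. On each input they agree with $\mathsf U_m$ and $\mathsf V_m$, respectively, for all large $m$.

It follows that both are transitive, and that $\mathsf U_\infty\sqsubseteq\mathsf U_m$ and $\mathsf V_\infty\sqsubseteq\mathsf V_m$ for every $m$. The input of Theorem 3 shows that they are incomparable.

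By Theorem 2 and Lemma 1, every finite transitive sequence is equivalent to some $\mathsf U_m$ or $\mathsf V_m$. It therefore contains one of the two procedures, strictly by Theorem 1, and is not minimal.

Finally, let $\mathsf Z\sqsubseteq\mathsf U_\infty$ belong to the set in the statement. Then $\mathsf Z$ contains one of the two procedures, which by incomparability is $\mathsf U_\infty$. So $\mathsf Z\equiv\mathsf U_\infty$, and $\mathsf U_\infty$ is minimal. The same argument applies to $\mathsf V_\infty$. ∎
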